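\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,a4wide}

\begin{document}

\begin{center}
{\Large \textbf{Optimal distortion of sorting embeddings with few fixed weights}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} \textit{In every fixed dimension $d\geq 2$ we give $n^{o(1)}$ explicit weights whose sorted projections embed clouds of $n$ points with distortion $n^{1+o(1)}$ in the $1$-Wasserstein metric. No choice of $n^{o(1)}$ weights has a smaller exponent. In the $2$-Wasserstein metric the same weights have distortion at most $n^{3/2+o(1)}$.}

\bigskip\bigskip

\centerline{\textbf{1. INTRODUCTION}}

\bigskip

A neural network acting on point clouds or graphs must turn an unordered collection of vectors into a single vector. The usual device is sum pooling \cite{Zah}. It can be made injective, but it is not stable: distant clouds may have nearly equal images, and no bi-Lipschitz estimate holds \cite{AG}. For this reason pooling by sorting has received much attention (see, e.g., \cite{AD,BHS,DG,Dym}).

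A \textit{cloud} is a list $X=(x_1,\dots,x_n)$ of points of $\mathbb{R}^d$, considered up to order. For a \textit{weight} $w\in\mathbb{R}^d$, let $s_w(X)\in\mathbb{R}^n$ list the numbers $w\cdot x_i$ in nondecreasing order. The \textit{sorting embedding} with a set $W$ of $D$ fixed weights is the map
\begin{equation*}
S_W(X)=(s_w(X))_{w\in W}\in\mathbb{R}^{nD}.
\end{equation*}
Clouds are compared in the $p$-Wasserstein metric, $1\leq p\leq\infty$, which we write without normalization:
\begin{equation*}
\rho_p(X,Y)=\min_{\pi}\big\Vert(|x_i-y_{\pi(i)}|)_{i=1}^n\big\Vert_p .
\end{equation*}
Here $\pi$ runs over all permutations and $|\cdot|$ is the Euclidean norm. The \textit{distortion} $\kappa_p(W)$ is the supremum of the ratio
\begin{equation*}
\Vert S_W(X)-S_W(Y)\Vert_p\,/\,\rho_p(X,Y)\tag{1.1}
\end{equation*}
over distinct $n$-point clouds, divided by the infimum of this ratio. It is infinite if the infimum is zero. Up to normalization, the numerator of (1.1) is the sliced Wasserstein distance \cite{Rab} computed from $D$ slices.

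The embedding was introduced by Balan, Haghani and Singh \cite{BHS}, who proved that it is bi-Lipschitz whenever it is injective. Dym and Gortler \cite{DG} obtained injectivity with $2nd+1$ generic weights. Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{Dym} lowered this number to $n(d-1)+1$ and showed that the order $d\log n$ is necessary. In the plane, a theorem of Matou\v{s}ek, P\v{r}\'{\i}v\v{e}tiv\'{y} and \v{S}kovro\v{n} \cite{MPS} gives injectivity for generic weights as long as $n\leq 2^{cD/\log D}$. For recent work on this question see Lester and S{\o}rensen \cite{LS}.

Injectivity alone gives no useful bound on the distortion, and the known bounds use many more weights. For the sliced distance averaged over \textit{all} directions, Carri\`{e}re, Cuturi and Oudot \cite{CCO} obtained distortion $O(n^2)$ in the plane. Niles-Weed and Shkrob \cite{NS} recently proved comparison inequalities for this distance with linear dependence on the number of atoms. For finitely many weights, the closest work is \cite{Dym}. It is shown there that about $n^2d$ weights give $\kappa_2=O(n^2)$, and that $\kappa_2$ is always at least of order $\sqrt{n}$. The output can afterwards be compressed by a linear sketch, but about $n^3d$ numbers still have to be computed and sorted. Small size, low cost and small distortion are all listed as requirements in \cite{Dym}. These results leave open whether a sorting embedding of almost linear size can have polynomial distortion, and if so, with which exponent.

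In this paper we answer the first question for all $p$ and the second for $p=1$, in every fixed dimension $d\geq2$. Our weights are the vectors whose coordinates have short binary expansions with few ones. For every $\varepsilon>0$, a set of $\exp(O((\log\log n)^3))$ such weights satisfies
\begin{equation*}
\kappa_p(W)\leq n^{2-1/p+\varepsilon}.
\end{equation*}
For $p=2$ this improves both the distortion and the number of weights in \cite{Dym}. Conversely, any $n^{o(1)}$ weights have $\kappa_p(W)\geq n^{1-o(1)}$. Hence for $p=1$ the optimal exponent is exactly $1$.

\bigskip\bigskip

\centerline{\textbf{2. THE MAIN RESULT}}

\bigskip

We begin with the lower estimate. Its proof discretizes a function with vanishing projections. Such functions are classical in tomography (see, e.g., \cite{Log}). Two known facts are needed.

a) (Kellogg \cite{Kel}) If a polynomial of degree $m$ is bounded in absolute value by $1$ on the unit disc, then its gradient has length at most $m^2$ there.

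b) (Beck and Fiala \cite{BF}) Consider finitely many numbers $t_i\in[0,1]$ and a family of index sets such that each index lies in at most $\tau$ sets. Then the $t_i$ can be rounded to $0$ or $1$ so that the sum over each set changes by at most $\tau$.

\bigskip

\textbf{Lemma 2.1.} \textit{There is an absolute constant $c>0$ such that for $d,n\geq2$, $1\leq p\leq\infty$ and any set $W$ of $D$ weights,}
\begin{equation*}
\kappa_p(W)\geq\frac{c\,n}{D^{8}\log^2n}.
\end{equation*}

\begin{proof}
Restricting the clouds to a plane cannot increase the distortion, so let $d=2$. Since $\kappa_p\geq1$, we may assume that $n/(D^8\log^2n)$ exceeds a large absolute constant. Write the weights as $|w_j|u_j$ with unit vectors $u_j$, and put $\omega=\max|w_j|$. We may assume $\omega>0$. The clouds concentrated at $u_j$ and at $0$ show that the supremum of (1.1) is at least $\omega$.

Let $v_j$ be a unit vector orthogonal to $u_j$. The function
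\begin{equation*}
\partial_{v_1}\cdots\partial_{v_D}(1-|x|^2)_+^{D+1}
\end{equation*}
is continuous and not identically zero. Let $f$ be a multiple of it with $\max|f|=f(x_0)=1$. Since $f$ is a derivative in the direction $v_j$ of a compactly supported function, its integral over every strip $\{x:u_j\cdot x\in I\}$ vanishes. By a), $f$ is Lipschitz with constant $\Lambda=(D+2)^2$. Thus $f>0$ for $|x-x_0|<1/\Lambda$, and $f\geq1/2$ on the disc $K$ with center $x_0$ and radius $1/(2\Lambda)$.

Put $m=\lceil\log_2n\rceil$. Consider the family formed by $K$ and the strips $\{u_j\cdot x\in I\}$, where $I$ is a half-open interval obtained from $[-2,2)$ by at most $m$ bisections. Each point lies in at most $\tau=D(m+1)+1$ members. Divide $\{f>0\}$ into finitely many pieces, each of mass at most $1$ for the measure $(n/8)f_+\,dx$, and each contained in or disjoint from every member of the family. Round the masses by b), and choose one point in every piece rounded to $1$. This gives a set $X'$. In the same way $(n/8)f_-\,dx$ gives a set $Y'\subset\{f<0\}$.

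In each strip of the family the numbers of points of $X'$ and $Y'$ differ by at most $2\tau$. Each thinnest strip has mass at most $1$, so it contains at most $1+\tau$ points of either set. Add at most $2\tau$ points of the unit circle to the smaller set, to make the sizes equal. The common size is at most $\pi n/16+\tau\leq n/2$. Complete both sets to $n$-point clouds $X,Y$ by adding the same equally spaced points of the unit circle.

For $|s|\leq1$, the interval $[-2,s)$ consists of at most $m$ of our intervals and a part of a shortest one. Hence the numbers of points of $X$ and $Y$ with $u_j\cdot x<s$ differ by at most $2\tau(m+2)$. It follows that at most $2\tau(m+2)$ common points project strictly between the $i$-th entries of $s_{u_j}(X)$ and $s_{u_j}(Y)$. But an open subinterval of $[-1,1]$ of length $\lambda$ contains the projections of at least $\lambda n/(4\pi)-1$ common points. Therefore these entries differ by $O(D\log^2n/n)$, and
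\begin{equation*}
\Vert S_W(X)-S_W(Y)\Vert_p=O\big(\omega\,n^{1/p-1}D^2\log^2n\big).\tag{2.1}
\end{equation*}

The function $g(x)=(1/\Lambda-|x-x_0|)_+$ is $1$-Lipschitz and vanishes on $Y$. Since $X$ has at least $\pi n/(64\Lambda^2)-\tau$ points in $K$,
\begin{equation*}
\rho_p(X,Y)\geq n^{1/p-1}\rho_1(X,Y)\geq n^{1/p-1}\sum_i g(x_i)\geq c'n^{1/p}D^{-6}
\end{equation*}
with an absolute constant $c'>0$. Together with (2.1), this proves the lemma.
\end{proof}

We turn to the upper estimate. From now on $d$ is fixed, $\Vert\cdot\Vert$ is the maximum norm of $\mathbb{R}^d$, and $B(x,r)$ is the closed ball in this norm. A \textit{scale} is a number $R=2^i$, $i\in\mathbb{Z}$.

\bigskip

\textbf{Definition 2.1.} \textit{$W(m,s)$ is the set of vectors in $[0,1)^d$ each coordinate of which is a sum of at most $s$ distinct numbers from $2^{-1},\dots,2^{-m}$. For $C>0$ we put}
\begin{equation*}
W_{n,C}=W\big(\lceil C\log n\rceil,\lceil C(\log\log n)^2\rceil\big).
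\end{equation*}

The set $W(m,s)$ has at most $(m+1)^{sd}$ elements. Thus $W_{n,C}$ has $\exp(O((\log\log n)^3))$ elements.

\bigskip

\textbf{Definition 2.2.} \textit{A positive measure $\mu$ on $\mathbb{R}^d$ is called admissible if it has finite support and each of its atoms $x$ has mass $\mu(x)\geq1$. Its total mass is denoted by $|\mu|$.}

\bigskip

Kaufman's proof \cite{Kau} of the Marstrand projection theorem rests on the fact that, for $\alpha<1$, the mean of $|w\cdot z|^{-\alpha}$ over all unit vectors $w$ is $O(|z|^{-\alpha})$. This fails for every finite set of weights. The next lemma says that for $W_{n,C}$ a summed form of the estimate survives, once a small part of the measure is discarded. The count of the levels at which a projected measure branches is in the spirit of Hochman and Shmerkin \cite{HS}.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $0<\alpha<1$ and $A>1$. There is $C=C(d,\alpha,A)$ such that the following holds for all sufficiently large $n$. For every admissible $\mu$ with $|\mu|\leq n^2$ there exist a random weight $w\in W_{n,C}$ and a random set $G$ of atoms such that, for every atom $x$ and every scale $R$,}
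\begin{equation*}
\mathbb{P}(x\notin G)\leq(\log n)^{-A},\tag{2.2}
\end{equation*}
\begin{equation*}
\mathbb{E}\Bigg[\mathbf{1}_{\{x\in G\}}\sum_{\substack{y\in G\\ R\leq\Vert y-x\Vert<2R}}\frac{\mu(y)}{|w\cdot(y-x)|^{\alpha}}\Bigg]\leq C\,\frac{\mu(B(x,4R))}{R^{\alpha}}.\tag{2.3}
\end{equation*}

\begin{proof}
Put $\delta=(1-\alpha)/4$. Fix a power of two $q$ with $q^\delta\geq3000d/\delta^2$, and put $h=q^{1-\delta}$. Let $\ell$ be the least integer with $q^{(1-3\delta)\ell}>n^2$, and let $k=\lceil16(A+3)\delta^{-1}\log\log n\rceil$. For large $n$ we have $k\leq\ell=O(\log n)$.

\smallskip

\textbf{Step 1. The random weight.} Independently for $a=1,\dots,\ell$, declare the level $a$ \textit{free} with probability $p_a=\min(1,k/a)$. Choose the digit $c_a$ uniformly from $\{0,\dots,q-1\}^d$ if $a$ is free, and put $c_a=0$ otherwise. Let $c_a'$ have the same distribution as $c_a$ and be independent of all other choices. Put $w_0=0$ and
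\begin{equation*}
w_a=w_{a-1}+q^{-a}c_a,\qquad w_a'=w_{a-1}+q^{-a}c_a',\qquad w=w_\ell .
\end{equation*}
By the \textit{past} of level $a$ we mean all choices made at the levels before $a$. For every $z\in\mathbb{R}^d$,
\begin{equation*}
|(v-w_a)\cdot z|\leq dq^{-a}\Vert z\Vert\qquad\text{if $v$ is $w$, $w_{a+1}$ or $w'_{a+1}$}.\tag{2.4}
\end{equation*}
The first $k$ levels are always free. Fix everything except the first $k$ digits of a coordinate in which $z$ has the largest absolute value. Then $w\cdot z$ is uniform on $q^k$ values with spacing $q^{-k}\Vert z\Vert$. Hence
\begin{equation*}
\mathbb{P}(|w\cdot z|\leq\lambda R)\leq3\lambda\qquad\text{if }\Vert z\Vert\geq R\text{ and }\lambda\geq q^{-k}.\tag{2.5}
\end{equation*}

We now describe three kinds of failure of an atom.

\smallskip

\textbf{Step 2. Active scales.} Call a scale $R$ \textit{active} for an atom $x$ if
\begin{equation*}
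\mu(B(x,5R))\geq2\mu(B(x,q^{-k}R)).
\end{equation*}
Divide the scales into $O(k)$ classes so that the intervals $[q^{-k}R,5R]$ within a class are disjoint. The mass of a ball centered at $x$ lies between $1$ and $n^2$, so it can double only $O(\log n)$ times. Thus each atom has $O(k\log n)$ active scales.

Suppose $R$ is inactive for both $y$ and $y'$, and $\Vert y-y'\Vert\leq4R$. Then
\begin{equation*}
\Vert y-y'\Vert\leq2q^{-k}R.\tag{2.6}
\end{equation*}
Otherwise the two balls of radius $q^{-k}R$ would be disjoint, and $R$ would be active for the center of the lighter one.

We say that $x$ has a \textit{failure of the first kind} at $R$ if there is an atom $y$, for which $R$ is inactive, with $R\leq\Vert y-x\Vert<2R$ and $|w\cdot(y-x)|\leq q^{-k}R$. By (2.6), all atoms of this shell for which $R$ is inactive lie within $2q^{-k}R$ of a fixed one $y_0$. The failure therefore implies $|w\cdot(y_0-x)|\leq3dq^{-k}R$. By (2.5), its probability is at most $9dq^{-k}$.

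\smallskip

\textbf{Step 3. Heavy levels.} An \textit{$R$-cube} is a set $2Rv+[0,4R)^d$ with $v\in\mathbb{Z}^d$. Each point lies in $2^d$ such cubes, and two points at distance less than $2R$ lie in a common one. Fix an $R$-cube $P$ and an integer $j$ with $k\leq j\leq\ell$. For an atom $y\in P$ define the slabs
\begin{align*}
T_a(y)&=\{u\in P:|w_a\cdot(u-y)|\leq20dRq^{-a}\},\\
T_a'(y)&=\{u\in P:|w_a'\cdot(u-y)|\leq20dRq^{-a}\}.
\end{align*}
By (2.4),
\begin{equation*}
|w_{a-1}\cdot(u-y)|\leq14dRq^{1-a}\qquad\text{for }u\in T_a(y)\cup T_a'(y).\tag{2.7}
\end{equation*}
In particular, $P=T_0(y)\supset T_1(y)\supset\cdots$. Call the level $a$ \textit{heavy} for $y$ if $\mu(T_a(y))\geq\mu(T_{a-1}(y))/h$. Call it \textit{marked} for $y$ if it is free and
\begin{equation*}
\mu(T_a'(y))\geq\mu(T_{a-1}(y))/h.\tag{2.8}
\end{equation*}
Let $e_a$ and $e_a'$ be the indicators of ``heavy'' and ``marked'', and put $\lambda=k/(4j)$. We say that $y$ has a \textit{failure of the second kind} at $(R,P,j)$ if
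\begin{equation*}
\sum_{\delta j<a\leq j}(\lambda e_a-e_a')\geq\delta k/8.
\end{equation*}
If $e_a$ has mean $t$ given the past, then $e_a'$ has mean $p_at$, by the choice of $c_a'$. Moreover, $p_a\geq4\lambda$ for $a\leq j$. Checking the four possible values of $(e_a,e_a')$ gives
\begin{equation*}
\exp(\lambda e_a-e_a')\leq1+2\lambda e_a-e_a'/2.
\end{equation*}
So the left-hand side has conditional mean at most $1$. Multiplying over $a$ and applying Markov's inequality, we find that the failure has probability at most $\exp(-\delta k/8)$.

\smallskip

\textbf{Step 4. Hits.} Keep $R,P,j$, and fix an atom $x\in P$ and a vector $z_0\in(R/q)\mathbb{Z}^d$ with $R\leq\Vert z_0\Vert\leq2R$. Let $Y_a$ be the set of atoms $y\in P$ satisfying (2.8) and $|w_{a-1}\cdot(y-x)|\leq3dRq^{1-a}$. This set is determined by the past and $c_a'$. Call the level $a$ a \textit{hit} if it is free and, for some $y\in Y_a$,
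\begin{equation*}
|w_a'\cdot(y-x)+q^{-a}(c_a-c_a')\cdot z_0|\leq4dRq^{-a}.\tag{2.9}
\end{equation*}

Suppose $Y_a$ is nonempty. Choose a maximal collection $y_1,\dots,y_r\in Y_a$ whose projections $w_a'\cdot y_i$ are more than $40dRq^{-a}$ apart. The slabs $T_a'(y_i)$ are disjoint. Let $T_a'(y_1)$ be the lightest. Since $|w_{a-1}\cdot(y_i-y_1)|\leq6dRq^{1-a}$, (2.7) shows that all these slabs lie in $T_{a-1}(y_1)$. Now (2.8) for $y_1$ gives $r\leq h$.

By maximality, (2.9) forces $c_a\cdot z_0$ into one of at most $h$ intervals of length $88dR$, determined by the past and $c_a'$. As $\Vert z_0\Vert\geq R$, for a uniform digit each interval has probability at most $89d/q$. Thus, given the past, $a$ is a hit with probability at most $89dq^{-\delta}p_a$.

Let $N$ be the number of hits with $\delta j<a\leq j$. The sum of $p_a$ over these levels is at most $k/\delta$. Hence
\begin{equation*}
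\mathbb{E}\exp(N)\leq\exp(178dq^{-\delta}k/\delta)\leq\exp(\delta k/16).
\end{equation*}
We say that $x$ has a \textit{failure of the third kind} at $(R,P,j,z_0)$ if $N\geq\delta k/8$. This has probability at most $\exp(-\delta k/16)$.

\smallskip

\textbf{Step 5. The set $G$.} Let $G$ consist of the atoms that have no failure of any kind at any of their active scales. For a given atom and scale there are $O(\log n)$ choices of $(P,j,z_0)$. So an atom is excluded with probability $O(k\log^2n\,\exp(-\delta k/16))$.

The expected number of free levels is at most $k(1+\log\ell)$. By the exponential Markov inequality, there are more than $3k(1+\log\ell)$ of them with probability at most $\exp(-k)$. In that event we output the weight $0$ and the empty set instead of $w$ and $G$, which can only decrease the left-hand side of (2.3). The output weight now lies in $W_{n,C}$ for a suitable $C$. By the choice of $k$, (2.2) holds for large $n$.

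\smallskip

\textbf{Step 6. Proof of (2.3).} Let $x\in G$, let $P$ be an $R$-cube containing $x$, and let $k\leq j\leq\ell$. Put
\begin{equation*}
Z_j=\{y\in G\cap P:\ R\leq\Vert y-x\Vert<2R,\ |w\cdot(y-x)|\leq Rq^{-j}\}.
\end{equation*}
We claim that
\begin{equation*}
\mu(Z_j)\leq q^{-(1-3\delta)j}\mu(P).\tag{2.10}
\end{equation*}
Assume the contrary and take $y\in Z_j$. By (2.6), $R$ is active for at least one of $x,y$. It is then active for both, since otherwise that atom would have a failure of the first kind.

By (2.4), $Z_j\subset T_j(y)$. Each level which is not heavy for $y$ reduces the mass of the slab by a factor of more than $q^{1-\delta}$. So the number of such levels up to $j$ is at most $(1-3\delta)j/(1-\delta)\leq(1-2\delta)j$. Therefore at least $\delta j$ levels in $(\delta j,j]$ are heavy. Since $y$ has no failure of the second kind, more than $\lambda\delta j-\delta k/8=\delta k/8$ levels in this range are marked for $y$.

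Put $z=y-x$, and obtain $z_0$ by rounding its coordinates towards zero to multiples of $R/q$. Then $R\leq\Vert z_0\Vert\leq2R$. By (2.4), $|w_a\cdot z|\leq3dRq^{-a}$ for $0\leq a\leq j$. Hence $y\in Y_a$ at every marked level $a\leq j$. Also
\begin{equation*}
w_a'\cdot z+q^{-a}(c_a-c_a')\cdot z=w_a\cdot z,\qquad|(c_a-c_a')\cdot(z-z_0)|\leq dR,
\end{equation*}
which gives (2.9). Thus every such level is a hit, and $x$ has a failure of the third kind. This contradiction proves (2.10).

For $j=\ell$ the right-hand side of (2.10) is less than $1$, so $Z_\ell$ is empty. Each of the $2^d$ cubes $P$ lies in $B(x,4R)$. Consequently the terms of (2.3) with $|w\cdot(y-x)|\leq Rq^{-k}$ add up to at most
\begin{equation*}
2^d\mu(B(x,4R))\sum_{j\geq k}q^{-(1-3\delta)j}(Rq^{-j-1})^{-\alpha}=O\big(R^{-\alpha}\mu(B(x,4R))\big),
\end{equation*}
because $1-3\delta=\alpha+\delta$. By (2.5), the remaining terms have expected sum at most
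\begin{equation*}
\mu(B(x,4R))\Big(R^{-\alpha}+\sum_{j=0}^{k-1}3q^{-j}(Rq^{-j-1})^{-\alpha}\Big),
\end{equation*}
which is of the same order. This proves (2.3).
\end{proof}

We will match two clouds by growing clusters until each contains equally many points of both, much as in the moat growing method of Goemans and Williamson \cite{GW}. Fix clouds $X,Y$, and let $\sigma$ be the counting measure of $X$ minus that of $Y$.

\bigskip

\textbf{Definition 2.3.} \textit{Given $0<\alpha<1$, an admissible measure $\mu$ and $\theta>0$, put}
\begin{equation*}
U(\mu,\theta)=\bigcup_{x\in\operatorname{supp}\mu}B\big(x,(\theta\mu(x))^{1/\alpha}\big).
\end{equation*}
\textit{If this set $U$ contains both clouds, its defect is $\Delta(U)=\sum_K|\sigma(K)|$, where $K$ runs over the connected components of $U$.}

\bigskip

The next lemma enlarges the clusters and reduces the defect by almost the same factor. This balance is the source of the exponent $1$.

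\bigskip

\textbf{Lemma 2.3.} \textit{Let $\alpha,A,C,n$ be as in Lemma 2.2, and put $H=(\log n)^A$. Assume $\Vert s_w(X)-s_w(Y)\Vert_1\leq L$ for all $w\in W_{n,C}$, and put $\Gamma=n^{1-\alpha}L^\alpha$. Assume that $U=U(\mu,\theta)$ contains both clouds, and that}
\begin{equation*}
|\mu|\leq M\leq n^2/2,\qquad\theta M\geq H\Gamma.
\end{equation*}
\textit{Then there is an admissible $\mu'$ with $|\mu'|\leq2M$ such that $U'=U(\mu',12H\theta)$ contains $U$ and}
\begin{equation*}
\Delta(U')\leq\frac{C_0\log n}{H}\,\Delta(U),\qquad C_0=C_0(d,\alpha,A).
\end{equation*}

\begin{proof}
If $\Delta(U)=0$, take $\mu'=\mu$. Otherwise choose an atom $x_K$ of $\mu$ in each component $K$ of $U$. Let $\bar\sigma$ be the signed measure with mass $\sigma(K)$ at $x_K$, and let $\bar\sigma^{*}$ be the measure with mass $|\sigma(K)|$ there. Put
\begin{equation*}
\nu=\mu+\frac{M}{\Delta(U)}\,\bar\sigma^{*}.\tag{2.11}
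\end{equation*}
This measure is admissible, has the same atoms as $\mu$, and satisfies $|\nu|\leq2M$.

\smallskip

\textbf{Step 1. The new clusters.} For each atom $x$, let $R_x$ be the largest scale $R$ with $R^\alpha\leq H\theta\nu(B(x,4R))$. By maximality,
\begin{equation*}
(2R_x)^\alpha>H\theta\nu(x)\geq H\theta.\tag{2.12}
\end{equation*}
In particular, the balls $B(x,4R_x)$ cover $U$. Selecting greedily by decreasing radius, we find disjoint balls among them such that each $B(x,4R_x)$ lies in the triple of a selected ball. Let $\mu'$ give mass $\nu(B(x,4R_x))$ to each selected center $x$. Then $\mu'$ is admissible and $|\mu'|\leq2M$. The ball of $U'$ at a selected center $x$ has radius at least $12R_x$. So $U'$ contains all the balls $B(x,4R_x)$, and hence $U$.

Call atoms $x,y$ \textit{separated} if they lie in different components of $U'$. In this case $\Vert y-x\Vert>4R_x$. By the maximality of $R_x$ and (2.12), the following sum over scales satisfies
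\begin{equation*}
\sum_{R\geq2R_x}\frac{\nu(B(x,4R))}{R^\alpha}\leq\frac1{H\theta}\sum_{i\geq0}\min(1,n^22^{-\alpha i})=O\Big(\frac{\log n}{H\theta}\Big).
\end{equation*}
Apply Lemma 2.2 to $\nu$ and use Markov's inequality twice. We obtain one weight $w\in W_{n,C}$ and one set $G$ such that the atoms outside $G$ have total $\nu$-mass at most $6M/H$, and
\begin{equation*}
\mathcal{E}=\sum_{\substack{x,y\in G\\ \text{separated}}}\frac{\nu(x)\nu(y)}{|w\cdot(y-x)|^\alpha}=O\Big(\frac{M\log n}{H\theta}\Big).\tag{2.13}
\end{equation*}

\smallskip

\textbf{Step 2. Balanced intervals.} Let $J_i$ be the closed interval between the $i$-th entries of $s_w(X)$ and $s_w(Y)$. By H\"older's inequality, $\sum_i|J_i|^\alpha\leq\Gamma$. Consider the union of all $J_i$ and of the projection $\{w\cdot x:x\in U\}$. For a connected component $I$ of this union, put
\begin{equation*}
V_I=\{x\in\operatorname{supp}\nu:w\cdot x\in I\},\qquad\Gamma_I=\sum_{J_i\subset I}|J_i|^\alpha .
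\end{equation*}
Equally many points of $X$ and $Y$ project into $I$, because each $J_i$ lies in a single component. Each component of $U$ also projects into a single $I$. Therefore $\bar\sigma(V_I)=0$. A ball of radius $r$ projects onto an interval of length at most $2dr$, and $t\mapsto t^\alpha$ is subadditive. Hence
\begin{equation*}
|I|^\alpha\leq2d\theta\nu(V_I)+\Gamma_I.\tag{2.14}
\end{equation*}

Let $K_I$ be a component of $U'$ for which $\nu(V_I\cap G\cap K_I)$ is largest, and put $u_I=\nu(V_I\setminus K_I)$. Every component $K'$ of $U'$ satisfies $\sigma(K')=\bar\sigma(K')$. Using $\bar\sigma(V_I)=0$ and then (2.11), we get
\begin{equation*}
\Delta(U')\leq\sum_I\sum_{K'}|\bar\sigma(V_I\cap K')|\leq2\sum_I\bar\sigma^{*}(V_I\setminus K_I)\leq\frac{2\Delta(U)}{M}\sum_Iu_I.\tag{2.15}
\end{equation*}

\smallskip

\textbf{Step 3. The estimate of $u_I$.} Put $g=\nu(V_I\cap G)$ and $b=\nu(V_I\setminus G)$. Let $\mathcal{E}_I$ be the part of the sum (2.13) with $x,y\in V_I$.

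\textbf{Case 1.} $g\leq b+\Gamma_I/\theta$. Then $u_I\leq g+b\leq2b+\Gamma_I/\theta$.

\textbf{Case 2.} $g>b+\Gamma_I/\theta$. Then (2.14) gives $|I|^\alpha\leq4d\theta g$. Put $g_0=\nu(V_I\cap G\cap K_I)$. Each atom of $V_I\cap G$ is separated from atoms of this set having total mass at least $g-g_0$. Hence $\mathcal{E}_I\geq g(g-g_0)/(4d\theta g)$, and so $u_I\leq b+g-g_0\leq b+4d\theta\mathcal{E}_I$.

Summing over $I$, we obtain
\begin{equation*}
\sum_Iu_I\leq\frac{12M}{H}+\frac\Gamma\theta+4d\theta\mathcal{E}=O\Big(\frac{M\log n}{H}\Big).
\end{equation*}
The lemma now follows from (2.15).
\end{proof}

We can now prove the main result.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $d\geq2$ and $\varepsilon>0$. There are $C$ and $n_0$, depending only on $d$ and $\varepsilon$, such that for $n\geq n_0$ and any two clouds $X,Y$ of $n$ points in $\mathbb{R}^d$,}
\begin{equation*}
\rho_1(X,Y)\leq n^{1+\varepsilon}\max_{w\in W_{n,C}}\Vert s_w(X)-s_w(Y)\Vert_1.\tag{2.16}
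\end{equation*}
\textit{Moreover, $\kappa_p(W_{n,C})\leq n^{2-1/p+\varepsilon}$ for all $1\leq p\leq\infty$.}

\begin{proof}
Choose $0<\eta<1$ with $3\eta/(1-\eta)<\varepsilon/2$. Put $\alpha=1-\eta$ and $A=2/\eta$, and take $C,C_0,H$ from Lemmas 2.2 and 2.3. Put $F=H/(C_0\log n)$. Since $(A-1)(1+\eta)>A$, we have $24H\leq F^{1+\eta}$ for large $n$. Let $J$ be the least integer with $F^J>2n$. Then $J=o(\log n)$ and $F=n^{o(1)}$.

Let $L$ be any number larger than the maximum in (2.16), and put $\Gamma=n^{1-\alpha}L^\alpha$. Let $\mu_0$ be the sum of the counting measures of $X$ and $Y$, and put
\begin{equation*}
M_j=2^{j+1}n,\qquad\theta_j=(12H)^j\frac{H\Gamma}{2n},\qquad0\leq j\leq J.
\end{equation*}
Then $\theta_jM_j\geq H\Gamma$, and $M_j\leq n^2/2$ for large $n$. Repeated application of Lemma 2.3 gives increasing sets $U_j=U(\mu_j,\theta_j)$ containing both clouds, with $|\mu_j|\leq M_j$ and $\Delta(U_j)\leq2nF^{-j}$. The defect is an integer, so $\Delta(U_J)=0$.

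Put $\gamma=(1+\eta)/(1-\eta)$. The Euclidean diameter of a component of $U_j$ is at most
\begin{equation*}
2\sqrt d\sum_x(\theta_j\mu_j(x))^{1/\alpha}\leq2\sqrt d\,(\theta_jM_j)^{1/\alpha}\leq2\sqrt d\,F^{\gamma(j+1)}n^{\eta/(1-\eta)}L.\tag{2.17}
\end{equation*}

We match the clouds in stages $j=0,\dots,J$. At stage $j$, inside each component of $U_j$, we pair as many of the remaining points of $X$ and $Y$ as possible. After this stage exactly $\Delta(U_j)/2$ points of $X$ remain. So at most $nF^{1-j}$ pairs are formed at stage $j$, and no point remains after stage $J$. By (2.17) and the inequality $F^J\leq2nF$,
\begin{equation*}
\rho_1(X,Y)\leq2\sqrt d\,n^{1+\eta/(1-\eta)}F^{1+\gamma}L\sum_{j=0}^JF^{(\gamma-1)j}\leq n^{1+3\eta/(1-\eta)+o(1)}L.
\end{equation*}
The term $o(1)$ does not depend on $X,Y$ or $L$. This proves (2.16), even with $\varepsilon/2$ in place of $\varepsilon$.

Finally, $\rho_p\leq\rho_1$, and $\Vert v\Vert_1\leq n^{1-1/p}\Vert v\Vert_p$ for $v\in\mathbb{R}^n$. Hence for every $W\supset W_{n,C}$ the ratio (1.1) is at least $n^{-2+1/p-\varepsilon/2}$. Sorting does not increase $\ell_p$ distances, so for $D$ weights in $[0,1)^d$ the ratio is at most $D\sqrt d$. For $W=W_{n,C}$ and large $n$, we have $D\sqrt d\leq n^{\varepsilon/2}$, and the bound on $\kappa_p$ follows.
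\end{proof}

A single sequence of weight sets serves all $\varepsilon$ at once.

\bigskip

\textbf{Corollary 2.1.} \textit{Fix $d\geq2$ and let $W_n=W(\lceil\log^2n\rceil,\lceil(\log\log n)^3\rceil)$. The embedding $S_{W_n}$ has dimension $n^{1+o(1)}$, is computed with $n^{1+o(1)}$ arithmetic operations and comparisons, and satisfies}
\begin{equation*}
\kappa_1(W_n)=n^{1+o(1)},\qquad\kappa_2(W_n)\leq n^{3/2+o(1)}.
\end{equation*}
\textit{Every sorting embedding of dimension $n^{1+o(1)}$ has $\kappa_p\geq n^{1-o(1)}$ for all $p$.}

\begin{proof}
The set $W_n$ has $\exp(O((\log\log n)^4))=n^{o(1)}$ elements. For each $C$ it contains $W_{n,C}$ when $n$ is large. So the last paragraph of the preceding proof applies with every $\varepsilon$. The lower bounds follow from Lemma 2.1.
\end{proof}

In a network the embedding is followed by a trainable function $g$. The next corollary determines how steep $g$ has to be.

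\bigskip

\textbf{Corollary 2.2.} \textit{Fix $d\geq2$. Every function $f$ of clouds that is $1$-Lipschitz for $\rho_1$ can be written as $f=g\circ S_{W_n}$, where $g$ has Lipschitz constant at most $n^{1+o(1)}$ in the $\ell_1$ norm. For any set $W$ of $n^{o(1)}$ weights in $[-1,1]^d$, there is such an $f$ for which every representation $f=g\circ S_W$ requires a Lipschitz constant of at least $n^{1-o(1)}$.}

\begin{proof}
By Theorem 2.1, $\rho_1(X,Y)\leq\Lambda\Vert S_{W_n}(X)-S_{W_n}(Y)\Vert_1$ with $\Lambda=n^{1+o(1)}$. Take the McShane extension
\begin{equation*}
g(v)=\inf_X\big\{f(X)+\Lambda\Vert v-S_{W_n}(X)\Vert_1\big\}.
\end{equation*}
For the second assertion, the supremum of (1.1) with $p=1$ is at most $n^{o(1)}$. By Lemma 2.1, the ratio is at most $n^{-1+o(1)}$ for some $X,Y$. Take $f=\rho_1(\cdot,Y)$.
\end{proof}

\textbf{Example.} The weights of Definition 2.1 cluster at many scales. A classical example shows that equally spaced weights cannot replace them. In the plane, take the unit weights with arguments $\pi j/D$, $0\leq j<D$. Consider the points of the unit circle with arguments $(2i+1)\pi/(2D)$, $0\leq i<2D$. Let $X$ consist of those with even $i$ and $Y$ of those with odd $i$. The reflection in the line spanned by any weight interchanges $X$ and $Y$, so $S_W(X)=S_W(Y)$. Common points may be added to both clouds. Thus equally spaced weights are not even injective unless $D>n$, whereas $n^{o(1)}$ weights with sparse expansions give distortion $n^{1+o(1)}$.

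\bigskip

\textbf{Remark.} Three questions are not settled here. First, for $p>1$ our results place the optimal exponent for $n^{o(1)}$ weights between $1$ and $2-1/p$, without determining it. Second, we do not know whether polynomial distortion is possible with only $(\log n)^{O(1)}$ weights. Our proof needs about $\log\log n$ free digits in each range $(\delta j,j]$ to pay for the union bound over scales, and the choice of their positions already produces more weights than that. Third, the upper estimates are asymptotic in $n$ for fixed $d$. Their constants are large, and we have not tried to optimize the dependence on $d$.

\bigskip

\begin{thebibliography}{99}

\bibitem{AD} T. Amir and N. Dym, Fourier sliced-Wasserstein embedding for multisets and measures, in \textit{International Conference on Learning Representations}, 2025.

\bibitem{AG} T. Amir, S.J. Gortler, I. Avni, R. Ravina and N. Dym, Neural injective functions for multisets, measures and graphs via a finite witness theorem, in \textit{Advances in Neural Information Processing Systems} \textbf{36}, 2023.

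\bibitem{BHS} R. Balan, N. Haghani and M. Singh, Permutation invariant representations with applications to graph deep learning, arXiv:2203.07546.

\bibitem{BF} J. Beck and T. Fiala, ``Integer-making'' theorems, \textit{Discrete Appl. Math.} \textbf{3} (1981), 1--8.

\bibitem{CCO} M. Carri\`{e}re, M. Cuturi and S. Oudot, Sliced Wasserstein kernel for persistence diagrams, in \textit{International Conference on Machine Learning}, 2017.

\bibitem{DG} N. Dym and S.J. Gortler, Low-dimensional invariant embeddings for universal geometric learning, \textit{Found. Comput. Math.} \textbf{25} (2025), 375--415.

\bibitem{Dym} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan, Quantitative bounds for sorting-based permutation-invariant embeddings, arXiv:2510.22186.

\bibitem{GW} M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, \textit{SIAM J. Comput.} \textbf{24} (1995), 296--317.

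\bibitem{HS} M. Hochman and P. Shmerkin, Local entropy averages and projections of fractal measures, \textit{Ann. of Math.} \textbf{175} (2012), 1001--1059.

\bibitem{Kau} R. Kaufman, On Hausdorff dimension of projections, \textit{Mathematika} \textbf{15} (1968), 153--155.

\bibitem{Kel} O.D. Kellogg, On bounded polynomials in several variables, \textit{Math. Z.} \textbf{27} (1928), 55--64.

\bibitem{LS} C.G. Lester and R.H. S{\o}rensen, How many sorted projections determine any $n$ points in $k$ dimensions?, arXiv:2611.06470.

\bibitem{Log} B.F. Logan, The uncertainty principle in reconstructing functions from projections, \textit{Duke Math. J.} \textbf{42} (1975), 661--706.

\bibitem{MPS} J. Matou\v{s}ek, A. P\v{r}\'{\i}v\v{e}tiv\'{y} and P. \v{S}kovro\v{n}, How many points can be reconstructed from $k$ projections?, \textit{SIAM J. Discrete Math.} \textbf{22} (2008), 1605--1623.

\bibitem{NS} J. Niles-Weed and J. Shkrob, Nearly sharp comparison results for sliced and max-sliced Wasserstein distances, arXiv:2608.13374.

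\bibitem{Rab} J. Rabin, G. Peyr\'{e}, J. Delon and M. Bernot, Wasserstein barycenter and its application to texture mixing, in \textit{Scale Space and Variational Methods in Computer Vision}, 2011, 435--446.

\bibitem{Zah} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'{o}czos, R. Salakhutdinov and A. Smola, Deep sets, in \textit{Advances in Neural Information Processing Systems} \textbf{30}, 2017.

\end{thebibliography}
\end{document}
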